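\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\Sp}{\mathbb{S}_{\mathbf{p}}}
\newcommand{\done}{\ \rule{0.08in}{0.08in}}

\begin{document}

\title{A Short Proof of the Uniqueness of the Mean-Field Fixed Point\\ in a Bike Sharing System Where Walking Is No Faster than Riding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of a large bike sharing system is commonly computed from the fixed point of its mean-field equations. Li, Chen, Fan, Xu and Ma studied a system with $C\geq1$ bikes and $K>C$ parking positions per station, in which customers ride at rate $\mu$ and may walk away from empty stations at rate $\gamma\leq\mu$. Their main theorem states that there is exactly one fixed point. This paper gives a short and self-contained proof in three steps. Firstly, the fixed point equations are reduced to one equation in the load $\rho$ of a station. Secondly, the intermediate value theorem gives a root. Finally, after division by a suitable power of $\rho$, one side of the equation increases and the other does not, so the root is unique. The proof works under the weaker condition $\gamma\leq\mu C$. For $C\geq2$, no larger bound on $\gamma$ ensures uniqueness for all values of the other parameters.

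\vskip 0.3cm
\noindent\textbf{Keywords:} Bike sharing system; mean-field equation; nonlinear birth-death process; fixed point; rule of signs.
\end{abstract}

\section{Introduction}

A bike sharing system fails a customer who wants to rent a bike at an empty station, or to return one at a full station. Such stations are called problematic, and their proportion is a standard measure of service quality. When the stations are many, the mean-field theory represents each of them by a finite queue whose rates depend on its own distribution, and the proportion of problematic stations is read from a fixed point of the resulting nonlinear equations. This computation is unambiguous only if the fixed point is unique.

The work closest to this paper falls into three groups. \textbf{The mean-field models:} Fricker, Gast and Mohamed \cite{FGM} and Fricker and Gast \cite{FG} introduced mean-field models of stations with finite capacity. In Sections 3.1 and 3.3 of \cite{FG}, a fixed point is written as a truncated geometric distribution with parameter $\rho$. Uniqueness then follows because the mean number of parked bikes increases with $\rho$, while the mean number of ridden bikes does not decrease. Related reductions appear in Bourdais and Fricker \cite{BF} and Fayolle and Fricker \cite{FF} for car sharing, and in Mohamed \cite{Moh} for a spatial model. \textbf{The walking customers:} Li et al.\ \cite{LCF} allowed a customer who meets an empty station to make a bounded number of walks, with a rate of their own. The walks add a term that is not monotone in $\rho$. The main theorem of \cite{LCF}, its Theorem 5, states that the fixed point is nevertheless unique. The argument given there studies the first and second derivatives of $K$ pairs of curves, one coordinate at a time, and it leaves a gap which we describe in Remark \ref{rem:gap}. Li and Fan \cite{LF} went on to study a related model in a Markovian environment. \textbf{The rule of signs:} A polynomial whose coefficients change sign once has exactly one positive root, because division by a suitable power makes it monotone. This classical device belongs to the theory of Descartes' rule of signs; see Laguerre \cite{Lag}. Dowling et al.\ \cite{DFRZ} applied the rule to the occupancy of a queue that models curbside parking.

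This paper makes two contributions. The first is a short proof of Theorem 5 of \cite{LCF}, with its hypothesis $\gamma\leq\mu$ weakened to $\gamma\leq\mu C$. We borrow the reduction to $\rho$ from Fricker and Gast, and the division by a power from the rule of signs. What we add is the observation that, once the normalizing constant is cleared, the walk term joins the constant term to form a positive nonincreasing function. The proof then needs no derivatives, no fixed point theorem, and not even the monotonicity of the mean queue length. The second contribution shows that the bound $\mu C$ is sharp: if the arrival rate is less than $\mu(C-1)$, if $\gamma$ is slightly above $\mu C$, and if enough walks are allowed, then there are at least three fixed points.

We proceed as follows. Sections 2 and 3 recall the model and its mean-field equations. Section 4 proves uniqueness and then the sharpness of the bound. Section 5 draws consequences for numerical computation, and Section 6 concludes.

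\section{Model Description}

In this section, we recall the assumptions and the notation of \cite{LCF}.

\textbf{(1) The stations:} There are $N$ identical stations and $NC$ bikes. A station has $K$ parking positions, where $1\leq C<K<\infty$.

\textbf{(2) The arrival processes:} Customers enter the system in a Poisson stream of rate $N\lambda$, where $\lambda>0$.

\textbf{(3) The walk processes:} A customer who finds a station empty walks to another one, and gives up after $\omega$ unsuccessful walks, where $\omega\in\{0,1,2,\ldots\}$. A walk lasts an exponential time of rate $\gamma>0$.

\textbf{(4) The bike-riding processes:} A ride lasts an exponential time of rate $\mu>0$. A customer who finds a station full rides on, and leaves only after parking the bike.

The model of \cite{LCF} also requires that $\gamma\leq\mu$, that is, walking is no faster than riding. We state the condition on $\gamma$ separately in each result.

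\section{The Mean-Field Equations}

In this section, we record the limiting equations of \cite{LCF}, which are our starting point, and define their fixed points.

Let $\mathcal{F}$ be the set of probability vectors $\yy=(y_0,y_1,\ldots,y_K)$, where $y_k$ stands for the fraction of stations with $k$ bikes. For $\yy\in\mathcal{F}$ with $y_K<1$, a tagged station gains and loses bikes at the respective rates
\[
a(\yy)=\frac{\mu}{1-y_K}\left(C-\sum_{k=1}^{K}ky_k\right),\qquad
b(\yy)=\lambda+\gamma\sum_{j=1}^{\omega}y_0^{j}.
\]
The mean-field equations are $\frac{\mathrm{d}}{\mathrm{d}t}\yy=\yy\VV_{\yy}$, where, with $a=a(\yy)$ and $b=b(\yy)$,
\[
\VV_{\yy}=\begin{pmatrix}
-a & a & & & \\
b & -(a+b) & a & & \\
 & \ddots & \ddots & \ddots & \\
 & & b & -(a+b) & a\\
 & & & b & -b
\end{pmatrix}.
\]
The set of fixed points is
\[
\Sp=\left\{\pp\in\mathcal{F}:\ p_K<1,\ \pp\VV_{\pp}=0\right\}.
\]
The condition $p_K<1$ says only that $\VV_{\pp}$ is defined. We do not use the Assumption of Problematic Stations of \cite{LCF}, which keeps $p_0$ and $p_K$ a fixed distance from $1$.

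\section{The Fixed Point and Nonlinear Analysis}

In this section, we first prove that the fixed point exists and is unique when $\gamma\leq\mu C$. Then we examine what happens beyond this bound.

\subsection{Existence and uniqueness}

Put $s=C-\lambda/\mu$, so that $s<K$. For $\rho\geq0$ we write
\[
Z(\rho)=\sum_{k=0}^{K}\rho^{k},\qquad
L(\rho)=\sum_{k=1}^{K}(k-s)\rho^{k},\qquad
R(\rho)=C-\frac{\gamma}{\mu}+\frac{\gamma}{\mu}Z(\rho)^{-\omega}.
\]
Since $C\geq1$, the next theorem covers every choice of parameters allowed in Theorem 5 of \cite{LCF}.

\begin{The}\label{the:uniq}
Let $1\leq C<K$, $\lambda,\mu>0$ and $\omega\in\{0,1,2,\ldots\}$. If $0<\gamma\leq\mu C$, then $|\Sp|=1$. The fixed point is given by $p_k=\rho_*^{k}/Z(\rho_*)$ for $0\leq k\leq K$, where $\rho_*$ is the only positive root of
\begin{equation}\label{eq:LR}
L(\rho)=R(\rho).
\end{equation}
\end{The}

\textbf{Proof:} There are three steps.

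\textbf{Step one:} Reduction to (\ref{eq:LR}). For $k<K$, the entries $0,\ldots,k$ of $\pp\VV_{\pp}$ add up to $b(\pp)p_{k+1}-a(\pp)p_k$, and all the entries add up to $0$. Hence $\pp\VV_{\pp}=0$ if and only if
\begin{equation}\label{eq:cut}
a(\pp)p_k=b(\pp)p_{k+1},\qquad 0\leq k\leq K-1.
\end{equation}
As $b(\pp)>0$, every fixed point has the form $p_k=\rho^{k}/Z(\rho)$, with $\rho=p_1/p_0\geq0$.

Any vector of this form has $p_K<1$ and $\rho(1-p_K)=1-p_0$, and it satisfies (\ref{eq:cut}) if and only if $a(\pp)=\rho\,b(\pp)$. Multiplied by $1-p_K$, this condition reads
\[
\mu\sum_{k=0}^{K}(C-k)p_k=\lambda(1-p_0)+\gamma p_0\left(1-p_0^{\omega}\right).
\]
Dividing by $\mu p_0$, where $p_0=1/Z(\rho)$, we get
\[
C+\sum_{k=1}^{K}(C-k)\rho^{k}=\frac{\lambda}{\mu}\sum_{k=1}^{K}\rho^{k}+\frac{\gamma}{\mu}\left(1-Z(\rho)^{-\omega}\right),
\]
which is (\ref{eq:LR}). Thus the fixed points correspond one-to-one to the roots $\rho\geq0$ of (\ref{eq:LR}).

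\textbf{Step two:} Existence. We have $L(0)=0<C=R(0)$. For large $\rho$ we have $L(\rho)>C\geq R(\rho)$, because the leading coefficient $K-s$ of $L$ is positive. So $0$ is not a root, and by continuity there is a positive root.

\textbf{Step three:} Uniqueness. Let $\theta=\max\{s,0\}$. For $\rho>0$, Equation (\ref{eq:LR}) is the same as
\begin{equation}\label{eq:div}
\sum_{k=1}^{K}(k-s)\rho^{k-\theta}=\rho^{-\theta}R(\rho).
\end{equation}
In each term on the left, the coefficient $k-s$ and the exponent $k-\theta$ have the same sign. Hence each term is nondecreasing in $\rho$, and the term $k=K$ is strictly increasing. On the right, both factors are nonincreasing, and both are positive because $\gamma\leq\mu C$. So the left side is strictly increasing and the right side is nonincreasing, and they agree at most once.\done

\subsection{Sharpness of the bound on the walk rate}

The bound on $\gamma$ was used only in Step three, so Steps one and two hold for every $\gamma>0$. We use them to show that, for $C\geq2$, the number $\mu C$ in Theorem \ref{the:uniq} cannot be replaced by a larger one.

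\begin{The}\label{the:sharp}
Let $2\leq C<K$ and $0<\lambda<\mu(C-1)$. There is a number $D>0$ such that, for each $\gamma$ with $\mu C<\gamma<\mu(C+D)$, we have $|\Sp|\geq3$ for all sufficiently large $\omega$.
\end{The}

\textbf{Proof:} The polynomial $L$ does not depend on $\gamma$ or $\omega$, and its lowest coefficient $1-s$ is negative. Choose $\rho_2>0$ with $L(\rho_2)<0$, and put $D=-L(\rho_2)$. Let $\varepsilon=\gamma/\mu-C\in(0,D)$. Then for every $\omega$,
\[
L(\rho_2)<-\varepsilon<R(\rho_2).
\]
Since $L(0)=0$, we can choose $\rho_1\in(0,\rho_2)$ with $L(\rho_1)>-\varepsilon$. Since $Z(\rho_1)>1$, we have $R(\rho_1)\rightarrow-\varepsilon$ as $\omega\rightarrow\infty$, so $L(\rho_1)>R(\rho_1)$ for all large $\omega$. For such $\omega$, in view of Step two, $L-R$ is negative at $0$, positive at $\rho_1$, negative at $\rho_2$ and positive for large $\rho$. Hence (\ref{eq:LR}) has at least three positive roots, and Step one gives at least three fixed points.\done

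\begin{Rem}\label{rem:gap}
The argument in \cite{LCF} solves the $k$th balance equation for $p_k$ while the other coordinates are held fixed. Uniqueness in each coordinate separately does not imply uniqueness of the vector. That argument also never uses $\gamma\leq\mu$, whereas Theorem \ref{the:sharp} shows that the conclusion can fail when $\gamma$ is unrestricted. The statement in \cite{LCF} is correct under the assumptions made there, by Theorem \ref{the:uniq}.
\end{Rem}

\section{Numerical Analysis}

In this section, we explain how to compute the fixed point, and we determine how the probabilities $p_0$ and $p_K$ respond to the parameters. We end with an explicit example of nonuniqueness.

Suppose that $\gamma\leq\mu C$, and let
\begin{equation}\label{eq:G}
G(\rho)=L(\rho)-R(\rho)=\sum_{k=0}^{K}(k-C)\rho^{k}+\frac{\lambda}{\mu}\left(Z(\rho)-1\right)+\frac{\gamma}{\mu}\left(1-Z(\rho)^{-\omega}\right).
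\end{equation}
By Step three, $G(\rho)$ has the sign of $\rho-\rho_*$ for $\rho>0$. Thus bisection in one variable finds $\rho_*$, and then
\begin{equation}\label{eq:prob}
p_0=\frac{1}{Z(\rho_*)},\qquad p_K=\frac{1}{Z(1/\rho_*)}.
\end{equation}

\begin{Cor}
Within the range of parameters of Theorem \ref{the:uniq}, $p_0$ is strictly increasing in $\lambda$, in $\omega$ and, if $\omega\geq1$, in $\gamma$. It is strictly decreasing in $\mu$ and in $C$. In each case $p_K$ moves strictly in the opposite direction.
\end{Cor}

\textbf{Proof:} By (\ref{eq:G}), raising $\lambda$, $\omega$ or (if $\omega\geq1$) $\gamma$ strictly raises $G(\rho)$ for every $\rho>0$. The new function is then positive at the old root, so the new root is smaller. Raising $\mu$ or $C$ has the reverse effect. The claims follow from (\ref{eq:prob}), since $Z$ is strictly increasing.\done

\medskip
The corollary proves the trends reported from numerical examples in Subsections 7.1 and 7.2 of \cite{LCF}, with one exception: the dependence of $p_0$ on $\gamma$ is described there in the opposite direction.

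Outside the range of Theorem \ref{the:uniq}, a single walk can already destroy uniqueness. Take $C=8$, $K=9$, $\lambda=\mu=1$, $\gamma=28$ and $\omega=1$. Then
\[
G(0)=-8<0,\qquad G\left(\tfrac12\right)=-\frac{641}{128}+\frac{6124}{1023}>0,\qquad G(1)=-\frac45<0,
\]
and $G(\rho)>0$ for large $\rho$. By Step one, this system has at least three fixed points.

\section{Concluding Remarks}

We have shown that the mean-field equations of \cite{LCF} have exactly one fixed point whenever $\gamma\leq\mu C$, by comparing the two sides of the single equation (\ref{eq:div}). Our results concern the set of fixed points. We have not studied the limits $N\rightarrow\infty$ and $t\rightarrow+\infty$, and uniqueness alone does not justify interchanging them, since it does not exclude oscillating trajectories; see Section 2.3 of \cite{FG}. Two questions seem worth pursuing:
\begin{itemize}
\item deciding whether, for all $\gamma\leq\mu C$, the fixed point attracts every trajectory that starts with $\sum_k ky_k\leq C$; and
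\item counting the fixed points, and determining their stability, when $\gamma>\mu C$.
\end{itemize}

\end{document}
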